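\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1}}

\begin{document}

\title{Between the Local and the Global Rate: Emerging Variables and the Zeros of the Partition Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation-ratio transfer learning aims to accelerate estimation in a generalized linear model with an emerging variable, which is absent from the historical data. This paper determines how much acceleration is possible. We consider every canonical model for a response on $\{0,\dots,m\}$, with bounded covariates and an independent emerging variable of unknown distribution. With $n$ complete and $N-n$ historical observations, the minimax mean square error for the coefficient of the permanent variable is $n^{-(1-\omega_*)}N^{-\omega_*}$, up to a power of $\log(eN/n)$. The exponent $\omega_*$ is a mountain-pass value of a harmonic measure built from the complex zeros of the partition function. The lower bound survives unlimited source data and exact knowledge of the correlation-ratio, while the upper bound uses no source. Binomial regression with at least two trials attains the global rate $1/N$. For logistic regression, $\omega_*$ is a ratio of elliptic integrals that takes every value in $(0,1)$.
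\end{abstract}

\section{Introduction}
\subsection{The problem and the frame of the article}

A long-running data stream often starts to record a new covariate midway. The analyst then has many observations of a response $Y$ and a permanent variable $X$, but few that also contain the emerging variable $Z$. Lin and Li (2022) studied this situation for a target generalized linear model (GLM) with linear predictor $\gamma X+\bm\theta^TZ$. They linked the target to a possibly unrelated source $P$ through the correlation-ratio
$$\Lambda=E[X^PY^P]/E[XY],$$
estimated $\Lambda$ from historical data, and maximized a combined likelihood, the cr-TLL. Their theory asserts that the estimator of $\gamma$ then has a global rate, governed by a pooled sample size, instead of the local rate of the complete sample. This raises a question about the limits of the setting:
\begin{itemize}
\item {\it Given all the historical data, any amount of source data and the exact value of $\Lambda$, what is the best rate at which $\gamma$ can be estimated?}
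\end{itemize}
Two cases are easy. If $Z$ may depend arbitrarily on $X$, nothing beats the local rate (Remark 3.1). If $Z$ is independent of $X$ and the model is linear or Poisson, omitting $Z$ leaves the slope unchanged (Gail et al., 1984), so the historical data estimate it directly. Omitting an independent covariate does change the slope in logistic regression. For this model, and for all others with a bounded count response, we obtain the following answer.
\begin{itemize}
\item {\it Up to logarithms, the effective sample size is a weighted geometric mean of the complete and the total target sample sizes. The weight is determined by the complex zeros of the partition function, and the source has no effect on it.}
\end{itemize}

The rest of this section reviews earlier work and lists the contributions. Section 2 gives the models, the exponent and the estimator, and Section 3 states the minimax rate. Section 4 allows a vector $X$, Section 5 works out examples, and Section 6 concludes. The proofs are in the Appendix.

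\subsection{Rate improvement and related issues}

Most work on combining complete and incomplete samples concerns the asymptotic variance at the local rate (Robins et al., 1994; Chatterjee et al., 2016; Wang et al., 2018; Hu et al., 2022). Faster rates have recently been studied as well. Chen (2026) identifies the directions of a parametric exponential family that inherit the rate of a massive auxiliary sample, while the other directions keep the local rate. Tang et al. (2026) obtain a faster rate when an external estimator has small bias. In nonparametric regression under covariate shift, two samples together can give a better rate than either alone (Zhou and Yang, 2025; Zamolodtchikov, 2026). Ray Choudhury et al. (2026) prove minimax bounds for logistic regression with missing covariates of unspecified distribution, with attention to the role of the observation probability. These results do not give the rate in our problem.

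The historical sample alone follows a GLM with a nonparametric random intercept. Ishwaran (1999) showed that the root-$N$ rate fails in a range of semiparametric mixtures of exponential families. In the other direction, Bonhomme (2012) constructs moment conditions free of the mixing distribution, and our argument for the global rate is of that type. We know of no earlier determination of the minimax exponent for the slope in the present models, with or without complete observations.

Several of our tools are classical. The reduction of a rate to a modulus of continuity goes back to Donoho and Liu (1991), and the estimator is a minimum distance estimator (Wolfowitz, 1957). Polyanskiy et al. (2017) used Hadamard's three-lines theorem to find minimax exponents in population recovery. In approximation theory, critical levels of a potential are known to govern the approximation of piecewise analytic functions (Walsh, 1969; Fuchs, 1978). Lemma A.4 follows that tradition and uses a period correction in the manner of Widom (1969).

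\subsection{The models considered and main contributions}

The class under study contains logistic, binomial and truncated Poisson regression, and adjacent-category ordinal regression with known thresholds. The contributions are the following.
\begin{itemize}
\item[(i)] We prove a lower bound of order $n^{-(1-\omega_*)}N^{-\omega_*}$ for all $1\le n\le N$. It holds for every source distribution, even when $\Lambda$ is known.
\item[(ii)] One estimator, without tuning parameters or source data, attains the bound up to a power of $\log(eN/n)$.
\item[(iii)] A geometric condition on the zeros decides whether the global exponent $\omega_*=1$ is attainable.
\item[(iv)] For logistic regression we compute $\omega_*$ and show that a logarithmic factor is unavoidable.
\end{itemize}

\section{Minimum distance estimation for GLMs}

\subsection{Models}
\subsubsection{GLMs and data conditions}

Fix $m\ge1$ and known weights $h_0,\dots,h_m>0$, and call $L(t)=\sum_{y=0}^mh_yt^y$ the partition function. The target model is
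\begin{equation}
\Pr(Y=y\mid X,Z)=\frac{h_ye^{y\eta}}{L(e^\eta)},\qquad \eta=\gamma X+\bm\theta^TZ.\tag{2.1}
\end{equation}
It is the canonical GLM with cumulant function $G(\eta)=\log L(e^\eta)$. We use three conditions.
\begin{itemize}
\item[\it C1.] $X$ is uniform on $[-1,1]$.
\item[\it C2.] $Z$ is independent of $X$ and has an arbitrary unknown distribution on the unit ball of $\mathbb R^{d_2}$.
\item[\it C3.] $a\le\gamma\le a'$ and $\|\bm\theta\|\le b$, for given $0<a<a'$ and $b>0$.
\end{itemize}
The target data are $N$ independent observations. The first $n$ contain $(X,Z,Y)$, and the $N-n$ historical ones contain only $(X,Y)$.

\subsubsection{Minimax risks}

Let $R(n,N)=\inf_{\widehat\gamma}\sup E(\widehat\gamma-\gamma)^2$, where the supremum is over all targets satisfying C1--C3 and estimators may be randomized. Let $R^\circ(n,N)$ be the same quantity when the estimator is also told the number $E[XY]$.

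The second risk covers transfer learning. Fix any source distributions, sampled independently of the target. Their samples can be simulated, and their exact correlation-ratios are functions of $E[XY]$. Hence every procedure that uses these samples and ratios has maximal risk at least $R^\circ(n,N)$.

\subsection{Exact relationships through the zeros}

Let $r_1,\dots,r_m$ be the zeros of $L$, repeated according to multiplicity. None lies in $[0,\infty)$. Let $\mu$ be the distribution of $V=e^{\bm\theta^TZ}$, and write
$$J=[e^{-b},e^b],\qquad I_j=\{r_je^t:|t|\le a\},\qquad I=\bigcup_jI_j,\qquad F_\mu(z)=\int_J\frac{z}{z-v}\,\mu(dv).$$
The function $F_\mu$ is analytic on the Riemann sphere outside $J$. Put $Q_y(x)=\Pr(Y=y\mid X=x)$, and define $\phi_j$ by the polynomial identity $r_jL(t)/(r_j-t)=\sum_{y=0}^m\phi_j(y)h_yt^y$.

\head{Lemma 2.1.} {\it For each $j$,
$$E[\phi_j(Y)\mid X=x]=F_\mu(r_je^{-\gamma x}).$$
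If the zeros are simple, each $Q_y$ is an affine function of these $m$ regression functions, with coefficients depending only on $L$.}

\medskip
Thus the historical data observe a single analytic function along $m$ radial segments. We now define the exponent. If two of the segments $I_1,\dots,I_m$ meet, set $\omega_*=1$. Otherwise, let $\omega$ be the continuous function on the sphere that equals $1$ on $I$, equals $0$ on $J$, and is harmonic elsewhere. Set
\begin{equation}
\omega_*=\sup_\sigma\ \min_{z\in\sigma}\omega(z),\tag{2.2}
\end{equation}
where $\sigma$ ranges over paths from a zero of $L$ to another zero, to $0$, or to $\infty$. We will see that $0<\omega_*<1$ in this case. We say that two segments {\it overlap} if they share more than one point, as happens for a multiple zero.

Let $\mathcal T$ be the set of pairs $\vartheta=(\gamma,\mu)$ with $\gamma\in[a,a']$ and $\mu$ a probability measure on $J$. Write
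$$A_\vartheta(x,y)=\Pr\nolimits_\vartheta(X\le x,\,Y=y),\qquad d(\vartheta,\vartheta')=|\gamma-\gamma'|+\mathcal W_1(\mu,\mu'),$$
where $\mathcal W_1$ is the Wasserstein distance. The space $(\mathcal T,d)$ is compact. The upper bound rests on the following deterministic inequality.

\head{Theorem 2.2.} {\it There are constants $B,C,k_0$, depending only on $L,a,a',b$, with the following property. If $k\ge k_0$ and $\vartheta,\vartheta'\in\mathcal T$ satisfy
\begin{equation}
\|A_\vartheta-A_{\vartheta'}\|_\infty\le\epsilon,\qquad d(\vartheta,\vartheta')\le\epsilon e^k,\tag{2.3}
\end{equation}
then $|\gamma-\gamma'|\le Ck^B\epsilon e^{k(1-\omega_*)}$. If two segments overlap, one can take $B=0$.}

\head{Remark 2.1.} {\it The definition (2.2) has a simple explanation. A small change in $\gamma$ alters the function seen on $I_j$ by approximately a multiple of $\log(z/r_j)\,zF_\mu'(z)$. A change in $\mu$ must imitate these $m$ expressions with one analytic function. Their continuations become incompatible with this when two of them meet, or when one reaches a branch point of the logarithm. As $t$ decreases from $1$, this first happens in the set $\{\omega\ge t\}$ at $t=\omega_*$.}

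\subsection{The estimator}

Let $(\check\gamma,\check{\bm\theta})$ maximize the likelihood (2.1) of the $n$ complete observations subject to C3. Let $\check\mu$ be the empirical distribution of $\exp(\check{\bm\theta}^TZ_i)$, $i\le n$, and put $\check\vartheta=(\check\gamma,\check\mu)$. Let $\widehat A$ be the empirical version of $A_\vartheta$ based on all $N$ pairs. We take $(\widehat\gamma,\widehat\mu)$ to be a measurable minimizer over $\mathcal T$ of the continuous function
\begin{equation}
M(\vartheta)=\sqrt N\,\|A_\vartheta-\widehat A\|_\infty+\sqrt n\;d(\vartheta,\check\vartheta).\tag{2.4}
\end{equation}
Neither the zeros nor $\omega_*$ enter this definition. For fixed $\gamma$, the criterion is convex in $\mu$.

\section{Minimax rates and key conditions}

The main result is as follows.

\head{Theorem 3.1.} {\it Under C1--C3 there are constants $c,C>0$ and $B\ge0$, depending only on $L,a,a',b,d_2$, such that for all $1\le n\le N$,
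$$\frac{c}{n^{1-\omega_*}N^{\omega_*}}\ \le\ R^\circ(n,N)\ \le\ R(n,N)\ \le\ \frac{C\log^{B}(eN/n)}{n^{1-\omega_*}N^{\omega_*}}.$$
The estimator defined by (2.4) attains the upper bound. Moreover:

\noindent(1) If two segments overlap, both risks are of exact order $1/N$.

\noindent(2) If the segments are pairwise disjoint, then $0<\omega_*<1$.}

\head{Remark 3.1.} {\it (i) The case $N=n$ shows that the complete sample, an unlimited source and the exact $\Lambda$ together give only the local rate $1/n$. Using the historical sample in full reduces the risk by the factor $(N/n)^{\omega_*}$, up to logarithms, and no method does better.

(ii) Theorem 3.3 and Corollary 3.4 of Lin and Li (2022) assert a variance of order $(n_P+n)^{-1}$ under their conditions, where $n_P$ is the source sample size. Once $n_P/(n^{1-\omega_*}N^{\omega_*})\to\infty$, no estimator has this rate uniformly over C1--C3. Their proof treats the estimated link between the two models as exact, although its error is only controlled at the scale of the target sample. If $n_P$ is of order $n$, there is no conflict between the rates.

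(iii) Some restriction on the dependence between $Z$ and $X$ is necessary. Take $d_2=1$, $\theta=b$, $\gamma=a+\delta$ and $Z=Z_0-\delta X/b$. Here $Z_0$ is independent of $X$, and its density has a smooth square root supported in $[-1/2,1/2]$. The law of $(X,Y)$ does not depend on $\delta$, and the law of a complete observation moves by $O(\delta)$ in Hellinger distance. The minimax risk is then at least $c/n$ for every $N$.}

\medskip
The same exponent applies when $Z$ is never observed.

\head{Corollary 3.2.} {\it Consider (2.1) with $\eta=\gamma X+U$, where $X$ satisfies C1, $\gamma\in[a,a']$, and $U$ is an independent random intercept with unknown distribution on $[-b,b]$. The minimax mean square error for $\gamma$ from $N$ observations of $(X,Y)$ lies between $cN^{-\omega_*}$ and $CN^{-\omega_*}\log^B(eN)$.}

\section{Extension to several permanent variables}

Suppose now that $X$ is uniform on the unit ball of $\mathbb R^{d_1}$, that $\eta=\bm\gamma^TX+\bm\theta^TZ$, and that $a\le\|\bm\gamma\|\le a'$. The conditions on $Z$ and $\bm\theta$ are unchanged, and the loss is $\|\widehat{\bm\gamma}-\bm\gamma\|^2$. In (2.4), replace the half-lines $\{X\le x\}$ by all half-spaces.

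\head{Theorem 4.1.} {\it The displayed bounds of Theorem 3.1 hold in this model with the same $\omega_*$, and with constants that may also depend on $d_1$.}

\medskip
Here $E[XY]$ is a positive multiple of $\bm\gamma$. The moment carried by the correlation-ratio therefore reveals the direction of $\bm\gamma$ exactly. The rate is set by the length of $\bm\gamma$.

\section{Worked examples}
\subsection{Logistic model}

For logistic regression, $L(t)=1+t$ has the single zero $-1$. Define
$$\mathcal K(a,b)=\int_b^\infty\frac{du}{\sqrt{(\cosh u+\cosh a)(\cosh u-\cosh b)}}.$$

\head{Proposition 5.1.} {\it For logistic regression under C1--C3,
$$\omega_*=\frac{\mathcal K(a,b)}{\mathcal K(a,b)+\mathcal K(b,a)}\qquad\mbox{and}\qquad R^\circ(n,N)\ge\frac{c\log^2(eN/n)}{n^{1-\omega_*}N^{\omega_*}}.$$}

The exponent tends to $1$ as $b\to0$ and to $0$ as $a\to0$, so it takes every value in $(0,1)$. When $a=b$ it equals $1/2$, and the effective sample size is $\sqrt{nN}$ up to logarithms. The second assertion shows that the logarithm cannot be removed from Theorem 3.1.

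\subsection{Models with more response levels}

{\it Example 1.} For binomial regression, $L(t)=(1+t)^m$. As soon as $m\ge2$ the zero is multiple, and the risk is of order $1/N$.

{\it Example 2.} Let $Y$ be the total score on two conditionally independent binary items with log-odds $\eta+\lambda$ and $\eta-\lambda$, where $\lambda>0$ is known. The zeros are $-e^{\pm\lambda}$. The risk is of order $1/N$ if $\lambda<a$, whereas $\omega_*<1$ if $\lambda>a$.

{\it Example 3.} For a Poisson response conditioned on $Y\le2$, the zeros are $-1\pm i$. They lie on different rays. Hence $\omega_*<1$ for all $a$ and $b$, although the untruncated model has the global rate.

\section{Conclusions and future works}

For bounded count responses and an independent emerging variable, historical data always improve the rate, by an exponent that can be read from the zeros of $L$. A source linked to the target only through its correlation-ratio adds nothing to that exponent. We have not determined the optimal power of the logarithm, and the constants are not uniform in $a$ and $b$. The proofs also rely on bounded covariates. Unbounded designs, and responses whose support is not a lattice, remain to be studied.

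\section*{References}
\begin{description}
\item Bonhomme, S. (2012). Functional differencing. {\it Econometrica}, {\bf 80}, 1337-1385.
\item Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. {\it J. Amer. Statist. Assoc.}, {\bf 111}, 107-117.
\item Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.}, {\bf 19}, 633-667.
\item Fuchs, W. H. J. (1978). On the degree of Chebyshev approximation on sets with several components. {\it Izv. Akad. Nauk Armyan. SSR}, {\bf 13}, 396-404.
\item Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. {\it Biometrika}, {\bf 71}, 431-444.
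\item Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.
\item Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. {\it Ann. Statist.}, {\bf 27}, 159-177.
\item Lin, L. and Li, W. (2022). A correlation-ratio transfer learning and variational Stein's paradox. arXiv:2206.06086.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. {\it Proc. Conference on Learning Theory}.
\item Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. {\it J. Amer. Statist. Assoc.}, {\bf 89}, 846-866.
\item Tang, Y., Yan, X. and Ma, Y. (2026). A rate-adaptive estimator using external data. arXiv:2612.05030.
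\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Walsh, J. L. (1969). {\it Interpolation and Approximation by Rational Functions in the Complex Domain}, 5th ed. American Mathematical Society.
\item Wang, C., Chen, M.-H., Wu, J., Yan, J., Zhang, Y. and Schifano, E. (2018). Online updating method with new variables for big data streams. {\it Canad. J. Statist.}, {\bf 46}, 123-146.
\item Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. {\it Adv. Math.}, {\bf 3}, 127-232.
\item Wolfowitz, J. (1957). The minimum distance method. {\it Ann. Math. Statist.}, {\bf 28}, 75-88.
\item Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
\item Zhou, L. and Yang, Y. (2025). On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009.
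\end{description}

\section{Appendix}

Constants depend only on $L,a,a',b$ and the dimensions, and may change between lines. The real number $k$ is at least a large constant $k_0$, and $\delta_0>0$ is a small constant. For a function $p$ on $J$, $F_p$ is defined like $F_\mu$ with $p(v)\,dv$ in place of $\mu$. Put
$$s(z)=\min(|z|,1/|z|),\qquad g_\mu(z)=zF_\mu'(z)=-\int\frac{zv}{(z-v)^2}\,\mu(dv).$$
Uniformly in $\mu$,
\begin{equation}
g_\mu(z)=-z\int\frac{d\mu}{v}+O(z^2)\ \mbox{ at }0,\qquad g_\mu(z)=-\frac1z\int v\,d\mu+O(z^{-2})\ \mbox{ at }\infty.\tag{A.1}
\end{equation}

We also need a form of the two-constants theorem. Let $u$ be analytic in a fixed ellipse with foci $\pm1$, with $|u|\le\epsilon e^k$ there and $|u|\le\epsilon$ on $[-1,1]$. The maximum principle for $\log|u|-Ck\log|x+\sqrt{x^2-1}|$ gives
\begin{equation}
|u(x)|\le\epsilon\exp\{Ck\,\dist(x,[-1,1])^{1/2}\}.\tag{A.2}
\end{equation}

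\subsection{Auxiliary lemmas}

\head{Lemma A.1.} {\it For each compact $K\subset\mathbb C\setminus J$ there are $c>0$ and an integer $\nu$ with the following property. For every $\mu$ there is a set $\mathcal Z_\mu$ of at most $\nu$ points such that $|g_\mu(z)|\ge c\min\{1,\dist(z,\mathcal Z_\mu)\}^\nu$ on $K$.}

\pf{Proof.} Fix $\mu_0$. By (A.1), $g_{\mu_0}\not\equiv0$. Choose a relatively compact neighborhood of $K$ in $\mathbb C\setminus J$ whose boundary contains no zero of $g_{\mu_0}$. For $\mu$ near $\mu_0$, $|g_\mu|$ is uniformly bounded below on this boundary, and by Hurwitz's theorem the number of its zeros $z_i$ inside is constant. The minimum modulus principle for $g_\mu(z)/\prod_i(z-z_i)$ gives the claim for these $\mu$. Compactness of the set of probability measures on $J$ finishes the proof. $\square$

\medskip
In the next three lemmas the segments are pairwise disjoint, and $\Omega$ is the complement of $I\cup J$ in the sphere. Let $\varphi_0$ and $\varphi_j$ be inverse Joukowski maps, taking the complements of $J$ and $I_j$ conformally onto the exterior of the unit disc and fixing $\infty$. Comparison with $\log|\varphi_j|$ near each segment gives
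\begin{equation}
1-\omega(z)\le C\dist(z,I)^{1/2},\qquad\omega(z)\le C\dist(z,J)^{1/2}.\tag{A.3}
\end{equation}
Write $D=\{\omega>\omega_*\}$ and $\Gamma_k=\{\omega=\omega_*+1/k\}$.

\head{Lemma A.2.} {\it We have $0<\omega_*<1$, and the following hold.

\noindent(1) $D$ has $m$ components $D_j\supset I_j$. They are simply connected and omit $0$ and $\infty$. Let $\ell$ be, on $D_j$, the branch of $\log(z/r_j)$ vanishing at $r_j$. Then $|\ell|\le C(1+|\log s|)$.

\noindent(2) Either $\max\{\omega(0),\omega(\infty)\}=\omega_*$, or two different zeros are joined by a polygonal path in $\{\omega\ge\omega_*\}\setminus\{0,\infty\}$.

\noindent(3) $\Gamma_k$ is smooth and $\int_{\Gamma_k}s(\zeta)^{-1/2}(1+|\zeta|)^{-2}|d\zeta|\le C$.}

\pf{Proof.} We have $0<\omega<1$ on $\Omega$. The segment from $r_1$ to $0$ avoids $J$, so $\omega_*>0$. Every path in (2.2) crosses one of $m$ fixed small loops in $\Omega$ around the $I_j$, so $\omega_*<1$.

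By the maximum principle, every component of $D$ contains some $I_j$. By (2.2), it contains no second segment, nor $0$, nor $\infty$. A Jordan curve in $D_j$ has a side disjoint from $J$. There $\omega$ is superharmonic and so exceeds $\omega_*$. Hence $D_j$ is simply connected.

Around each point of $\{\omega=\omega_*\}$ there is a conformal coordinate $\chi$ in which $\omega-\omega_*=\mathrm{Re}\,\chi^q$ for some $q\ge1$. In such a chart $D$ is a union of $q$ sectors. Each lies in one $D_j$, and a continuous branch of $\arg z$ is bounded on each, also if the chart is centered at $0$ or $\infty$. Finitely many charts cover the level set, and the rest of $D$ is compact. So $\mathrm{Im}\,\ell$ is bounded, which proves (1).

For large $k$ these charts cover $\Gamma_k$. The curve $\mathrm{Re}\,\chi^q=1/k$ is smooth and algebraic of degree $q$, so its length in $\{|\chi|\le t\}$ is at most $Ct$. Summing over dyadic annuli proves (3).

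For (2), suppose $\omega(0),\omega(\infty)<\omega_*$. Then some two zeros lie in one component of $\{\omega\ge t\}$ for every $t<\omega_*$. The intersection of these nested compact connected sets is a connected subset of $\{\omega\ge\omega_*\}=\bigcup_j\overline{D_j}$. Hence two of the closures have a common point. Each sector at this point contains a straight segment issuing from it, and we continue two such segments polygonally to the zeros. $\square$

\head{Lemma A.3.} {\it For any $\mu$ and $0\le\delta\le\delta_0$, the function
$$f_{\mu,\delta}(z)=F_\mu(ze^{\delta\ell(z)})-F_\mu(z)$$
is analytic on $D$, and there $|f_{\mu,\delta}|\le C\delta s^{1/2}$ and $|f_{\mu,\delta}-\delta\ell g_\mu|\le C\delta^2s^{1/2}$.}

\pf{Proof.} For $z\in D_j$ and $0\le t\le\delta_0$, put $z_t=ze^{t\ell(z)}$, so that $|z_t|=|z|\,|z/r_j|^t$. If $s(z)$ is below a suitable constant, then $s(z_t)\le s(z)$. On the rest of $D$ we have $z_t=z+O(\delta_0)$. In both cases $\dist(z_t,J)\ge c$ and $s(z_t)\le Cs(z)$. It follows that $|g_\mu(z_t)|+|z_tg_\mu'(z_t)|\le Cs(z)$. The first two $t$-derivatives of $F_\mu(z_t)$ are $\ell g_\mu(z_t)$ and $\ell^2z_tg'_\mu(z_t)$. Now apply Taylor's formula and Lemma A.2(1). $\square$

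\medskip
The next lemma is used for both the lower and the upper bound.

\head{Lemma A.4.} {\it Let $f$ be analytic on $D$ with $|f|\le s^{1/2}$. For each $k\ge k_0$ there is $p:J\to\mathbb C$ with $\int p=0$ and $\|p\|_\infty\le Ce^{k\omega_*}$ such that
$$\|F_p-f\|_{L^2(I)}\le Ce^{-k(1-\omega_*)},\qquad\sup_{\dist(z,I)\le k^{-2}}|F_p-f|\le Ck^2e^{-k(1-\omega_*)}.$$}

\pf{Proof.} The function $\log|\varphi_j/\varphi_0|$ is bounded and harmonic on $\Omega$. Its conjugate has period $2\pi$ around $I_j$ and period $0$ around the other $I_l$. We can therefore choose $t_j\in[0,1)$ so that
$$k\omega+\sum_jt_j\log|\varphi_j/\varphi_0|=\log|\Psi|$$
for a single-valued analytic function $\Psi$ on $\Omega$. Then $|\Psi|\asymp e^{k\omega}$ uniformly in $k$. Also put $\rho(z)=z/\varphi_0(z)^2$, so that $|\rho|\asymp s$.

Orient $\Gamma_k$ as the boundary of $\{\omega>\omega_*+1/k\}$, and set
\begin{equation}
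T(z)=\frac1{2\pi i}\int_{\Gamma_k}\frac{f(\zeta)\Psi(\zeta)}{\rho(\zeta)}\Big(\frac1{\zeta-z}-\frac1{\zeta-1}\Big)d\zeta.\tag{A.4}
\end{equation}
Note that $1\in J$. For $z$ in a fixed small neighborhood of $I\cup J$, the bracket is $O((1+|\zeta|)^{-2})$. Hence $|T|\le Ce^{k\omega_*}$ there, by Lemma A.2(3).

Let $S(z)$ be the same integral over small loops around the $I_j$ that leave $z$ outside. It is analytic on the sphere outside $I$. By Cauchy's theorem, $S=T$ near $J$ and $S=T-f\Psi/\rho$ near $I$. Thus $H_0=-\rho S/\Psi$ is analytic on $\Omega$, vanishes at $0$ and $\infty$, and satisfies
$$|H_0|\le Ce^{k\omega_*}\ \mbox{ near }J,\qquad|H_0-f|\le Ce^{k(\omega_*-\omega)}\ \mbox{ near }I.$$

Apply Cauchy's formula to the bounded function $H_0(z)/z$ and shrink the contours to the segments. This gives
$$\frac{H_0(z)}z=\int_J\frac{p_0(v)}{z-v}\,dv+\int_I\frac{p_1(\zeta)}{z-\zeta}\,d\zeta,$$
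where the densities are the jumps of $H_0(z)/z$ divided by $2\pi i$. We have $|p_0|\le Ce^{k\omega_*}$. Since $f$ has no jump, $|p_1|\le Ce^{-k(1-\omega_*)}$. As $H_0(z)/z=O(z^{-2})$ at infinity, $\int p_0=-\int p_1$.

Take $p=p_0-|J|^{-1}\int p_0$. Near $I$,
$$F_p-f=(H_0-f)-z\int_I\frac{p_1(\zeta)}{z-\zeta}\,d\zeta+O(e^{-k(1-\omega_*)}).$$
Taking boundary values and using the $L^2$ boundedness of the Hilbert transform gives the first estimate. On the curves $\dist(z,I)=k^{-2}$, the second follows from (A.3) and the trivial bound on the integral. It extends inside these curves because $F_p-f$ is analytic there. $\square$

\subsection{Proofs of the main results}

\pf{Proof of Lemma 2.1.} With $t=e^{\gamma x}V$ and $z=r_je^{-\gamma x}$,
$$E[\phi_j(Y)\mid X=x,V]=\frac{r_j}{r_j-t}=\frac z{z-V}.$$
Average over $V$, using C2. If the zeros are simple, partial fractions express $h_yt^y/L(t)$ as a linear combination of $1$ and the functions $r_j/(r_j-t)$. $\square$

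\pf{Proof of Theorem 2.2.} By symmetry, let $\gamma'=(1+\delta)\gamma$ with $\delta>0$. The function $Q_1$ extends real-analytically to $\mathbb R$, and $Q_1(x)\sim(h_1/h_0)e^{\gamma x}\int v\,d\mu$ as $x\to-\infty$. So $A_\vartheta$ determines $\gamma$. By compactness, $\delta\ge\delta_0$ forces $\epsilon\ge c$, and the claim is then trivial. Assume from now on that $\delta<\delta_0$.

Write $g=g_{\mu'}$. Near $I_j$, put $\ell_j=\log(z/r_j)$ and $f_j(z)=F_{\mu'}(ze^{\delta\ell_j})-F_{\mu'}(z)$. Steps 1--3 establish, for some $C_1$ and $B\ge1$,
\begin{equation}
\delta\le C_1k^B\big(\epsilon e^{k(1-\omega_*)}+\delta^2\big).\tag{A.5}
\end{equation}

\pf{Step 1: estimates near the segments.} By Lemma 2.1,
$$u_j(x):=\int_{-1}^x\big\{F_\mu(r_je^{-\gamma t})-F_{\mu'}(r_je^{-\gamma't})\big\}dt=2\sum_y\phi_j(y)(A_\vartheta-A_{\vartheta'})(x,y).$$
Thus $|u_j|\le C\epsilon$ on $[-1,1]$. The integral continues analytically to a fixed thin ellipse, where it is at most $Cd(\vartheta,\vartheta')\le C\epsilon e^k$ in modulus. By (A.2) and Cauchy's estimate, $|u_j'|\le Ck^2\epsilon$ within any fixed multiple of $k^{-2}$ of $[-1,1]$. At $z=r_je^{-\gamma x}$ we have $u_j'(x)=(F_\mu-F_{\mu'}-f_j)(z)$. Since $\gamma\ge a$,
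\begin{equation}
|F_\mu-F_{\mu'}-f_j|\le Ck^2\epsilon\qquad\mbox{when }\dist(z,I_j)\le k^{-2}.\tag{A.6}
\end{equation}

\pf{Step 2: disjoint segments.} Apply Lemma A.4, rescaled, to $f_{\mu',\delta}-\delta\ell g$, which is $O(\delta^2s^{1/2})$ by Lemma A.3. With the resulting $p$, put
$$H=F_\mu-F_{\mu'}-F_p,\qquad\epsilon_1=\epsilon+\delta^2e^{-k(1-\omega_*)}.$$
Then $H$ is analytic on the sphere outside $J$. By (A.6),
\begin{equation}
|H-\delta\ell g|\le Ck^2\epsilon_1\qquad\mbox{when }\dist(z,I)\le k^{-2}.\tag{A.7}
\end{equation}
For $k^{-2}/2\le\dist(z,J)\le1$, the bounds on $\mathcal W_1(\mu,\mu')$ and $p$ give $|H|\le Ck^4\epsilon_1e^k$, and also $|g|\le Ck^4$.

To eliminate the branches of the logarithm, define
\begin{equation}
W=z(H'g-Hg')-\delta g^2,\qquad\mbox{so that}\qquad\frac W{zg^2}=\Big(\frac Hg\Big)'-\frac\delta z.\tag{A.8}
\end{equation}
The function $W$ is analytic on the sphere outside $J$, and it would vanish near $I$ if $H$ were equal to $\delta\ell g$ there. By (A.7) and Cauchy's estimate, $|W|\le Ck^4\epsilon_1$ on $I$. On the curve $\dist(z,J)=k^{-2}$, Cauchy's estimate and $\delta\le C\epsilon e^k$ give $|W|\le Ck^{10}\epsilon_1e^k$, while $k\omega\le C$ by (A.3). The maximum principle for the subharmonic function $\log|W|+k\omega$ yields $|W|\le Ck^{10}\epsilon_1e^{k(1-\omega)}$ outside this curve. In particular,
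\begin{equation}
|W|\le Ck^{10}\big(\epsilon e^{k(1-\omega_*)}+\delta^2\big)\qquad\mbox{wherever }\omega\ge\omega_*-O(1/k).\tag{A.9}
\end{equation}

We now use the alternative in Lemma A.2(2). Suppose $\omega(0)=\omega_*$. On $|z|=1/k$ the bound (A.9) applies, and $|g|\ge c/k$ by (A.1). The integral of $W/(zg^2)$ over this circle is $-2\pi i\delta$, and (A.5) follows. If $\omega(\infty)=\omega_*$, use the circle $|z|=k$.

Otherwise, fix a polygonal path $\sigma$ from $r_j$ to $r_l$ as in the lemma, and apply Lemma A.1 to a compact neighborhood of $\sigma$. Consider the translates $\sigma+\tau$ with $|\tau|\le k^{-2}$. Those passing within $c_2k^{-2}$ of $\mathcal Z_{\mu'}$ have $\tau$ in a bounded number of strips of width $2c_2k^{-2}$. For small $c_2$ these strips do not cover the disc. So on some translate $|g|\ge ck^{-2\nu}$, and (A.9) applies on it as well. Let $z_j$ and $z_l$ be its endpoints. By (A.7) and (A.8),
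$$\int_{\sigma+\tau}\frac W{zg^2}\,dz=\delta\Big\{\ell(z_l)-\ell(z_j)-\int_{\sigma+\tau}\frac{dz}z\Big\}+O(k^{2\nu+2}\epsilon_1).$$
The exponential of the expression in braces is $r_j/r_l\ne1$, so that expression is bounded away from zero. This proves (A.5).

\pf{Step 3: segments that meet, with $r_j\ne r_l$.} Near $I_j\cap I_l$, Taylor's formula gives
\begin{equation}
f_j-f_l=\delta\log(r_l/r_j)\,g+O(\delta^2).\tag{A.10}
\end{equation}
By Lemma A.1, the disc of radius $k^{-2}$ around a common point contains a point where $|g|\ge ck^{-2\nu}$. There $|f_j-f_l|\le Ck^2\epsilon$ by (A.6). This proves (A.5) with $\omega_*=1$.

\pf{Step 4: removal of $\delta^2$.} If $C_1k^B\delta\le1/2$, the theorem follows from (A.5). Otherwise define $k'<k$ by $C_1k'^B\delta=1/2$. By decreasing $\delta_0$ we can make $k'$ exceed any fixed constant. Let $\epsilon'=\max\{\epsilon,\mathrm{diam}(\mathcal T)e^{-k'}\}$. Then (2.3) holds for $(\epsilon',k')$, and (A.5) gives
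$$\frac1{2C_1k'^B}=\delta\le2C_1k'^B\epsilon'e^{k'(1-\omega_*)}.$$
Since $\omega_*>0$ and $k'$ is large, this excludes $\epsilon'=\mathrm{diam}(\mathcal T)e^{-k'}$. Hence $\epsilon'=\epsilon$, and the theorem follows from $k'<k$.

\pf{Step 5: overlapping segments.} This step gives $B=0$ and also covers multiple zeros. First let $r_j\ne r_l$, and let $w$ be a smooth function supported in the relative interior of $I_j\cap I_l$. Integration by parts against $u_j$ and $u_l$ gives $\int w(f_j-f_l)\,dz=O(\epsilon)$. No $g_{\mu'}$ vanishes identically on a segment. By compactness, there is therefore a fixed finite family of such $w$ with $\max_w|\int wg\,dz|\ge c$ for all $\mu'$. Now (A.10) gives $\delta\le C\epsilon+C\delta^2$, and so $\delta\le C\epsilon$.

Next let $r$ be a multiple zero. Then $-rt/(r-t)^2$ is a linear combination of the functions $h_yt^y/L(t)$. Hence $g_\mu(re^{-\gamma x})$, like $F_\mu(re^{-\gamma x})$, is a fixed linear combination of the $Q_y(x)$. For smooth $w$ supported in $(-1,1)$, consider
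$$\beta_\vartheta=\int w(x)g_\mu(re^{-\gamma x})\,dx,\qquad\gamma\beta_\vartheta=\int w'(x)F_\mu(re^{-\gamma x})\,dx.$$
Both quantities change by $O(\epsilon)$ from $\vartheta$ to $\vartheta'$, by integration by parts. Thus $|\gamma-\gamma'|\,|\beta_\vartheta|\le C\epsilon$. As before, a finite family of functions $w$ has $\max_w|\beta_\vartheta|\ge c$ on $\mathcal T$. $\square$

\pf{Proof of Theorem 3.1: upper bound.} Let $\vartheta$ be the true parameter. We first show that $E\,d(\check\vartheta,\vartheta)^2\le C/n$. Let $\bm\Delta\in\mathbb R^n$ be the vector of fitted minus true linear predictors, and let $\xi_i=Y_i-G'(\eta_i)$. Since $G''\ge c$ on $[-a'-b,a'+b]$, the likelihood inequality gives $c\|\bm\Delta\|^2\le\bm\xi^T\bm\Delta$. The vector $\bm\Delta$ lies in the column space of the design, which has dimension at most $d_2+1$. Projecting $\bm\xi$ on that space gives $E\|\bm\Delta\|^2\le C$.

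Let $\bm X=(X_1,\dots,X_n)^T$, and let $\Pi$ project on the columns belonging to $Z$. Then $\|\bm\Delta\|\ge|\check\gamma-\gamma|\,\|\bm X-\Pi\bm X\|$. By C1 and C2, $E\|\Pi\bm X\|^2\le d_2/3$. The inequalities of Chebyshev and Markov give $\Pr(\|\bm X-\Pi\bm X\|^2<n/6)\le C/n$. Since $\check\gamma$ is bounded, it follows that
$$E(\check\gamma-\gamma)^2\le C/n,\qquad\mbox{and hence}\qquad E\,\frac1n\sum_{i\le n}\{(\check{\bm\theta}-\bm\theta)^TZ_i\}^2\le C/n.$$
So $E\mathcal W_1^2(\check\mu,\mu_n)\le C/n$, where $\mu_n$ is the empirical distribution of $V_1,\dots,V_n$. Also $E\mathcal W_1^2(\mu_n,\mu)\le|J|^2/(4n)$, because $\mathcal W_1$ is the $L^1$ distance between distribution functions. This proves the claim about $\check\vartheta$.

The squared uniform deviation of an empirical measure over a fixed Vapnik--Chervonenkis class has expectation at most $C/N$ (van der Vaart and Wellner, 1996, Section 2.14). Therefore $EM(\vartheta)^2\le C$. From $M(\widehat\vartheta)\le M(\vartheta)$ and the triangle inequality, the pair $(\vartheta,\widehat\vartheta)$ satisfies (2.3) with
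$$\epsilon=2M(\vartheta)/\sqrt N,\qquad k=k_0+\tfrac12\log(N/n).$$
Apply Theorem 2.2, square and take expectations. When two segments overlap there is no logarithmic factor.

\pf{Proof of Theorem 3.1: lower bound.} Take $k$ as above and $\delta=c_0n^{-1/2}e^{-k\omega_*}$, with a small constant $c_0$ chosen last. We construct two targets. In both, $\bm\theta=b\bm e_1$ and $Z=b^{-1}(\log V)\bm e_1$. The first has slope $(1+\delta)a$, and $V$ has the uniform distribution $\mu_0$ on $J$. The second has slope $a$, and provisionally $V$ has density $|J|^{-1}+p$.

If the segments are disjoint, obtain $p$ from Lemma A.4, rescaled, with $f=f_{\mu_0,\delta}$. The set $I$ is symmetric under conjugation and $f(\bar z)=\overline{f(z)}$ on it. We may therefore replace $p$ by its real part and keep the $L^2$ bound. By Lemma 2.1, the regression functions of $\phi_j(Y)$ under the two targets differ by $(F_p-f)(r_je^{-ax})$. Consequently
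\begin{equation}
\|p\|_\infty\le Cc_0n^{-1/2},\qquad\max_y\|Q_y^{(1)}-Q_y^{(2)}\|_{L^2[-1,1]}\le Cc_0N^{-1/2}.\tag{A.11}
\end{equation}
If two segments meet, then $\delta\le c_0N^{-1/2}$ and (A.11) holds with $p=0$.

We next make $E[XY]$ exactly equal under the two targets. The function $\kappa(v)=E[XG'(aX+\log v)]$ is real-analytic and positive on $(0,\infty)$, and tends to $0$ as $v\to0$. It is therefore not constant on $J$. Let $\bar\kappa$ be its average over $J$. Adding $\tau(\kappa-\bar\kappa)$ to $p$ changes $E[XY]$ by $\tau\int_J(\kappa-\bar\kappa)^2$. By (A.11), the two values of $E[XY]$ are matched for some $|\tau|\le Cc_0N^{-1/2}$, and (A.11) continues to hold.

For small $c_0$, both targets satisfy C1--C3, and the densities of $(X,V,Y)$ and $(X,Y)$ are bounded below. By (A.11) and $\delta\le Cc_0n^{-1/2}$, the $\chi^2$ divergence is at most $Cc_0^2/n$ for a complete observation and $Cc_0^2/N$ for a historical one. The total Kullback--Leibler divergence is thus at most $Cc_0^2$, which we make less than $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The disclosed value of $E[XY]$ is the same under both targets. Every estimator therefore errs by at least $a\delta/2$ with probability at least $1/4$ under one of them. Hence
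$$R^\circ(n,N)\ge a^2\delta^2/16\ge c\,n^{-(1-\omega_*)}N^{-\omega_*}.$$
Assertion (1) follows from the two bounds, and assertion (2) is in Lemma A.2. $\square$

\pf{Proof of Corollary 3.2.} The lower bound follows from Theorem 3.1 with $n=1$. For the upper bound, use (2.4) with $n=1$ and any fixed $\check\vartheta\in\mathcal T$. $\square$

\pf{Proof of Theorem 4.1.} For the lower bound, take $\bm\gamma$ along the first axis. The first coordinate of $X$ has a bounded symmetric density on $[-1,1]$, and the other coordinates of $E[XY]$ vanish. The preceding construction therefore applies.

For the upper bound, we again have $EM(\vartheta)^2\le C$. Indeed, half-spaces form a Vapnik--Chervonenkis class, and the least eigenvalue of $\bm X^T\bm X-\bm X^T\Pi\bm X$ exceeds $cn$ with probability at least $1-C/n$. It remains to extend Theorem 2.2, so assume (2.3).

By symmetry, $E[XY]=c_\vartheta\bm\gamma/\|\bm\gamma\|$ with $c_\vartheta\ge c$. Each coordinate of $E[XY]$ is obtained by integrating half-space probabilities over a bounded range. So the directions of $\bm\gamma$ and $\bm\gamma'$ differ by $O(\epsilon)$. Rotate $\bm\gamma'$ to the direction of $\bm\gamma$. This moves it by $O(\epsilon)$ and preserves (2.3) with $C\epsilon$ in place of $\epsilon$.

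Along the common direction, the design density is proportional to $(1-x^2)^{(d_1-1)/2}$. Let $Q_y$ and $\widetilde Q_y$ be the two conditional probabilities as functions of this coordinate. Integration by parts gives
$$\Big|\int_0^x(Q_y-\widetilde Q_y)\Big|\le Ck^{d_1-1}\epsilon\qquad\mbox{for }|x|\le1-k^{-2}.$$
This integral is analytic and $O(\epsilon e^k)$ on a fixed ellipse. Applying (A.2) to the rescaled interval extends the bound to $[-1,1]$. Thus the scalar hypothesis (2.3) holds for the slopes $\|\bm\gamma\|$ and $\|\bm\gamma'\|$ with $Ck^{d_1-1}\epsilon$ in place of $\epsilon$, and Theorem 2.2 applies. $\square$

\pf{Proof of Proposition 5.1.} Under $x=(z+1/z)/2$, the sets $I$ and $J$ are the full preimages of $[-\cosh a,-1]$ and $[1,\cosh b]$. Hence $\omega(z)$ is a constant multiple of
$$\mathrm{Re}\int_{\cosh b}^x\frac{dt}{\sqrt{(t^2-1)(t+\cosh a)(t-\cosh b)}},$$
where the root behaves like $t^2$ at infinity. Indeed, this function is single-valued and harmonic outside the two intervals, including at $\infty$, and is constant on each interval. Along the real axis it increases by $\mathcal K(a,b)$ from $\cosh b$ to $+\infty$, and by $\mathcal K(b,a)$ from $-\infty$ to $-\cosh a$. Since $m=1$, Lemma A.2(2) gives $\omega_*=\omega(0)=\omega(\infty)$, and the formula follows. The integral also shows that $\omega\le\omega_*-cs$ on $(0,\infty)$.

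For the logarithm we sharpen the bound on (A.4) when $f=f_{\mu_0,\delta}$. Here $\ell=\log(-z)$. For small $\delta_0$, the proof of Lemma A.3 applies on all of $\{\omega\ge\omega_*/2\}\setminus[0,\infty]$. Across the positive axis $\ell$ jumps by $2\pi i$, so $f$ jumps by $O(\delta s)$.

Deform $\Gamma_k$ to the curve $\{\omega=\omega_*/2\}$ together with both sides of the two positive intervals joining it to $0$ and $\infty$. Small circles at $0$ and $\infty$ contribute nothing in the limit, since $f/\rho=O(s^{-1/2})$. For $z$ near $I\cup J$ we obtain
$$|T(z)|\le C\delta e^{k\omega_*/2}+C\delta e^{k\omega_*}\int_0^\infty\frac{e^{-cks(\zeta)}}{(1+\zeta)^2}\,d\zeta\le\frac{C\delta e^{k\omega_*}}k.$$
All the bounds of Lemma A.4 thus gain a factor $1/k$ for this $f$. The lower bound proof then works with $\delta=c_0kn^{-1/2}e^{-k\omega_*}$, which is still at most $Cc_0n^{-1/2}$. This gives the extra factor $k^2\asymp\log^2(eN/n)$. $\square$

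\end{document}
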